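# A short proof of the finite-time bound for fitted Q-iteration in continuous action-space MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns batch reinforcement learning with continuous states and actions, when the data form a single mixing trajectory. Antos, Munos and Szepesvári gave a finite-time bound for fitted Q-iteration with a policy search step in this setting. We prove their bound from four short lemmas, using no result of learning theory other than Sauer's lemma. The argument gives better exponents and also recovers their explicit constants. Their statement needs one correction, concerning the policy to which it applies. We give a counterexample to the literal reading and prove bounds for each of the three natural output policies.

## 1 Introduction

In batch reinforcement learning a policy has to be computed from data collected in advance. Fitted Q-iteration (FQI) does this by solving a sequence of regression problems on the same data. For continuous actions, Antos, Munos and Szepesvári [1] replaced the maximization over actions by a search in a policy class. They bounded the loss of the resulting algorithm in terms of two approximation errors and the pseudo-dimensions of the classes.

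Their proof passes through fourteen auxiliary statements. It also imports an error propagation theorem (see [2, 3]), a version of Pollard's inequality for mixing processes, a lemma that inverts this inequality [4], and Haussler's packing bound [5].

Later analyses simplify parts of the argument, but under other hypotheses. Chen and Jiang [6] treat finite action sets, finite function classes and independent data. Haußmann, Çelikok and Kandemir [7] obtain minimax rates for continuous actions, with fresh batches and exact maximization. Lin, Miao and Zhang [8] allow policy search and reused dependent data, under a one-step stability condition on the propagation of errors. We know of no other proof of the full theorem of [1].

The proof given here needs none of the four imported results, and no covering numbers. It makes three changes.

1. We follow the state functions $W_k(x)=Q_k(x,\hat\pi_k(x))$ that the algorithm uses as targets. They form an approximate value iteration in which the policy search error is an additive term. This error therefore never passes through a change of measure or through the geometry of the action space.
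2. Errors are propagated by one sublinear operator. A scalar recursion then covers both concentrability assumptions.
3. Functions and policies are rounded to fixed grids, in the analysis only. The statistical problem becomes a union bound over finitely many patterns, and one event serves all iterations.

Several ingredients are known. The least-squares decomposition, and the idea of discretizing the policy before the value function, come from [1]. Lemma C.1 is a variant of the bounds of [2, 3]. It is related to the recursion in [6], to Scherrer's use of span seminorms [9], and to the treatment of inexact greedy steps in [10]. Lemma C.2 is the smoothing argument of [7], which has antecedents in contextual bandits [11]. A single event with separate regression and search errors also appears in [8]. Lemma D.1 combines classical symmetrization [12] with a splitting into well-separated subsequences, as in [13]. Our contribution is the short, complete route to the theorem.

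## 2 Preliminaries

Consider an MDP with states $\mathcal X$, actions $\mathcal A\subset\mathbb R^d$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. Let $\lambda$ be Lebesgue measure and $\lambda_{\mathcal A}$ the uniform distribution on $\mathcal A$. For a distribution $\nu$ on $\mathcal X$, write $\nu f=\int f\,d\nu$ and $\|f\|_{1,\nu}=\nu|f|$. For $g$ on $\mathcal X\times\mathcal A$, write $\|g\|_\nu^2=\int g^2\,d(\nu\times\lambda_{\mathcal A})$.

For bounded $Q:\mathcal X\times\mathcal A\to\mathbb R$, bounded $U:\mathcal X\to\mathbb R$ and a policy $\pi:\mathcal X\to\mathcal A$, put

$$(EQ)(x)=\sup_aQ(x,a),\qquad (E^\pi Q)(x)=Q(x,\pi(x)),\qquad (PU)(x,a)=\int U(y)P(dy|x,a),$$

$$TU=E(r+\gamma PU),\qquad T^\pi U=E^\pi(r+\gamma PU),\qquad P^\pi U=E^\pi PU.$$

Thus our Bellman operators act on state functions. The optimal value function and the value function of $\pi$ satisfy $V^*=TV^*$ and $V^\pi=T^\pi V^\pi$. The action-value functions are $Q^*=r+\gamma PV^*$ and $Q^\pi=r+\gamma PV^\pi$. As in [1], we take for granted measurability and the existence of the optimizers in Section 3.

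## 3 The algorithm and its output policy

The data are the transitions $Z_t=(X_t,A_t,R_t,X_{t+1})$, $1\le t\le N$, of a stationary behavior policy with action density $\pi_b(\cdot|x)$. Given a function class $\mathcal F$, a policy class $\Pi$ and an initial function $Q_0$, the algorithm computes, for $k\ge0$,

$$\hat\pi_k\in\operatorname*{argmax}_{\pi\in\Pi}\sum_{t=1}^NQ_k(X_t,\pi(X_t)),\qquad W_k=E^{\hat\pi_k}Q_k, \tag{1}$$

$$Q_{k+1}\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{t=1}^N\ell_{f,W_k}(Z_t),\qquad \ell_{f,W}(x,a,R,y)=\frac{(f(x,a)-R-\gamma W(y))^2}{\lambda(\mathcal A)\,\pi_b(a|x)}. \tag{2}$$

The approximation errors of the two steps are

$$e^*=\sup_{Q\in\mathcal F}\inf_{\pi\in\Pi}\nu(EQ-E^\pi Q),\qquad E_1=\sup_{Q\in\mathcal F,\,\pi\in\Pi}\ \inf_{f\in\mathcal F}\|f-r-\gamma PE^\pi Q\|_\nu,$$

where $\nu$ is the stationary distribution of the states.

Let $V_k=EQ_k$. After $K$ iterations there are three natural policies:

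- $\hat\pi_K$, found by the search;
- $\pi_K$, which is greedy for $Q_K$, meaning $E^{\pi_K}Q_K=V_K$;
- $\bar\pi_K$, which is greedy for $V_K$, meaning $T^{\bar\pi_K}V_K=TV_K$.

The theorem of [1] is printed with the symbol $\pi_K$. Its proof [1, Section D.1 and Lemma D.3] applies a propagation bound to the sequence $(V_k)$, and that bound concerns $\bar\pi_K$. The distinction matters.

**Proposition 3.1.** *There is an instance satisfying Assumptions A1–A9 below, with $E_1=e^*=0$, in which $\hat\pi_K=\pi_K$ and $\|V^*-V^{\pi_K}\|_\infty\ge\|V^*-V^{\pi_K}\|_{1,\rho}\ge1$ for all $N$ and $K$.*

So the theorem must be read as a statement about $\bar\pi_K$, and we prove it in that form. Since computing $\bar\pi_K$ requires the model, we also give bounds for the other two policies.

## 4 The main result

### 4.1 Outline of the analysis

Let $g_k=Q_{k+1}-r-\gamma PW_k$ be the regression residual. Maximizing over actions gives $|V_{k+1}-TW_k|\le E|g_k|$, and therefore

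$$|W_{k+1}-TW_k|\le E|g_k|+(V_{k+1}-W_{k+1}). \tag{3}$$

Step (2) makes $\|g_k\|_\nu$ small, and step (1) makes $\nu(V_{k+1}-W_{k+1})$ small (Lemmas D.1 and D.2). Since $g_k$ is Lipschitz in the action, $\nu E|g_k|$ is small too (Lemma C.2). Thus $(W_k)$ is value iteration with small errors in $L^1(\nu)$, and Lemma C.1 bounds the loss.

### 4.2 Assumptions

The assumptions and their numbers are those of [1].

#### 4.2.1 The training data

**A2.** The process $(X_t)$ is stationary with marginal $\nu$, and $\pi_b\ge\pi_{\min}>0$. For some $\bar\beta,b,\kappa>0$, its mixing coefficients satisfy

$$\beta_m:=\sup_t\mathbb E\sup_{S\in\sigma(X_{t+m},X_{t+m+1},\dots)}|\mathbb P(S\mid X_1,\dots,X_t)-\mathbb P(S)|\le\bar\beta e^{-bm^\kappa}.$$

#### 4.2.2 The MDP

**A1.** $\mathcal X$ is a compact subset of a Euclidean space, $\mathcal A\subset[-A_\infty,A_\infty]^d$, the random rewards are bounded by $\hat R_{\max}$, and $|r|\le R_{\max}$.

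**A3.** $P(\cdot|x,a)\le C_\nu\,\nu$ for all $x,a$.

**A4.** For the initial distribution $\rho$, all $m\ge1$ and all policies $\pi^1,\dots,\pi^m$, we have $\rho P^{\pi^1}\cdots P^{\pi^m}\le c(m)\nu$, where

$$C_{\rho,\nu}:=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m)<\infty.$$

Note that A3 implies A4 for every $\rho$, with $C_{\rho,\nu}\le C_\nu$.

**A5.** $\int P(\cdot|x,a)\,d(\nu\times\lambda_{\mathcal A})\le\Gamma_\nu\,\nu$. We use this only in Appendix E.

**A6.** For some $\alpha>0$, every $\ell^1$-ball of radius $t$ centered in $\mathcal A$ has $\lambda_{\mathcal A}$-measure at least

$$p(t):=\min(1,c_{\mathcal A}t^d),\qquad c_{\mathcal A}=\frac{\alpha2^d}{d!\,\lambda(\mathcal A)}.$$

**A7.** For every state $x$ and measurable set $S$, the functions $r(x,\cdot)$ and $P(S|x,\cdot)$ are Lipschitz in the $\ell^1$-norm, with constants $L_r$ and $L_P$.

#### 4.2.3 The function sets

**A8.** Every $Q\in\mathcal F$ is $L_{\mathcal A}$-Lipschitz in the action, in the $\ell^1$-norm.

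**A9.** The functions in $\mathcal F$ are bounded by $Q_{\max}>0$. The pseudo-dimension $V_{\mathcal F^+}$ of $\mathcal F$ is finite. So is the sum $V_{\Pi^+}$ of the pseudo-dimensions of the $d$ coordinate classes of $\Pi$.

Here the pseudo-dimension of a class is the VC-dimension of its subgraphs $\{(z,t):t\le f(z)\}$. Put $v=2V_{\mathcal F^+}+V_{\Pi^+}$ and $v'=V_{\mathcal F^+}+V_{\Pi^+}$.

**Theorem 4.1.** *Assume A1, A2 and A6–A9. Let $N,K\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, the quantity*

$$C\left\{\left(E_1+e^*+\frac{(\log N+\log(K/\delta))^{\frac{\kappa+1}{4\kappa}}}{N^{1/4}}\right)^{\frac1{d+1}}+\gamma^K\right\} \tag{4}$$

*bounds the following losses.*

*(i) $\|V^*-V^{\bar\pi_K}\|_\infty$ under A3, and $\|V^*-V^{\bar\pi_K}\|_{1,\rho}$ under A4.*

*(ii) For $\pi\in\{\pi_K,\hat\pi_K\}$: $\|Q^*-Q^\pi\|_\infty$ under A3, and $\|V^*-V^\pi\|_{1,\rho}$ under A4 if also $\rho\le c(0)\nu$.*

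*The factor $C$ depends only on $\gamma$, $d$, $\lambda(\mathcal A)$ and the constants in the hypotheses used. It grows with the pseudo-dimensions at most as $(v+1)^{1/(4(d+1))}$.*

Part (i) is [1, Theorem 4.4], where the exponent of $v$ is the larger number $(\kappa+1)/(4\kappa(d+1))$. Appendix B gives explicit constants, and Appendices C and D contain the whole proof. Appendix E, which that proof does not use, recovers the particular constants of [1, Theorem B.1].

## 5 Discussion

The explicit bound in Appendix B improves on (4) in three ways. It holds for all $K$ at once, with no $\log K$ term. The regression error has exponent $2/(d+2)$ in place of $1/(d+1)$, a gain from working in $L^2$ that was observed in [7]. Finally, $e^*$ enters linearly, because of (3).

We have not tried to improve the regression rate $N^{-1/4}$. Faster rates are obtained in [6, 7] under other sampling models.

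## A Proof of Proposition 3.1

Let $\mathcal X=\mathcal A=[0,1]$. Let $\nu$, every $P(\cdot|x,a)$ and the behavior policy be uniform. Let the reward be $-a$, so that $V^*=0$, and let $\rho$ be the point mass at $0$. For $t\in[0,1]$ take $\mathcal F=\{Q\}$, $\Pi=\{\pi\}$ and $Q_0=Q$, where

$$Q(x,a)=\begin{cases}a-1,&x\le t,\\-a,&x>t,\end{cases}\qquad \pi(x)=\mathbb I_{\{x\le t\}}.$$

The states are independent and both pseudo-dimensions are zero. The assumptions hold with $\alpha=1/2$ and all remaining constants equal to $1$.

The policy $\pi$ is the unique greedy policy for $Q$, and $E^\pi Q=EQ=0$. Hence $e^*=0$ and $E_1^2=t\int_0^1(2a-1)^2da=t/3$. However, $V^\pi\le-1$ on $[0,t]$. Taking $t=0$ proves the proposition. Small $t>0$ shows that the failure is not just a matter of null sets. □

## B The main theorem with explicit constants

**Definition B.1.** Let $\tilde R=(1+\gamma)Q_{\max}+\hat R_{\max}$ and $\theta=dA_\infty L_{\mathcal A}/Q_{\max}$. Writing $\vee$ for the maximum, set

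$$\ell_{\max}=\frac{\tilde R^2}{\lambda(\mathcal A)\pi_{\min}},\qquad D=1+\lfloor2\theta\rfloor,\qquad L=L_{\mathcal A}+L_r+2\gamma Q_{\max}L_P,$$

$$\tau=\Big(1\vee\frac1b\log\frac{4N\bar\beta}{\delta}\Big)^{1/\kappa},\qquad H_u=u\log(2N^2)+V_{\Pi^+}\log D+\log\frac{8N}\delta,\qquad \eta_u=4\sqrt{\frac{\tau H_u}N},$$

$$\varepsilon_1=\sqrt{E_1^2+2\ell_{\max}\eta_v},\qquad \varepsilon_2=e^*+4Q_{\max}\eta_{v'},\qquad w=(L+c_{\mathcal A}^{-1/2})\,\varepsilon_1^{2/(d+2)}+\varepsilon_1+\varepsilon_2,$$

$$\mathcal R_K=\frac{\gamma\,C_{\rho,\nu}}{(1-\gamma)^2}\,w+\frac{2\gamma^{K+1}}{1-\gamma}\Big(\|Q_0\|_\infty+\frac{R_{\max}}{1-\gamma}\Big).$$

**Theorem B.2.** *Assume A1, A2 and A6–A9. With probability at least $1-\delta$, the following hold for all $Q_0\in\mathcal F$, all $K\ge1$ and all $\rho$ satisfying A4.*

*(i) $\rho(V^*-V^{\bar\pi_K})\le\mathcal R_K$.*

*(ii) For $\pi\in\{\pi_K,\hat\pi_K\}$ we have $\rho(V^*-V^\pi)\le\rho s+3\mathcal R_{K-1}$, where the function $s\ge0$ does not depend on $\rho$ and satisfies $\nu s\le2w$.*

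## C Error propagation

### C.1 From state errors to the loss of a policy

**Lemma C.1.** *Assume A4. Let $U_0,\dots,U_K$ be bounded functions and $\omega\ge0$, with $\nu|U_{k+1}-TU_k|\le\omega$ for $k<K$. For a policy $\pi$, put $s=TU_K-T^\pi U_K\ge0$. Then*

$$\rho(V^*-V^\pi)\le\rho s+\frac{\gamma\,C_{\rho,\nu}}{(1-\gamma)^2}(\omega+\nu s)+\frac{2\gamma^{K+1}}{1-\gamma}\|U_0-V^*\|_\infty.$$

*Proof.* Let $Mf=\gamma EPf$. This operator is monotone and subadditive, hence so are its powers. Both $TU-TU'$ and $T^\pi U-T^\pi U'$ are at most $M(U-U')$.

Choosing nearly maximizing actions at each of $m$ stages shows that $M^mf$ is a uniform limit of functions $\gamma^mP^{\pi^1}\cdots P^{\pi^m}f$. So for $m\ge1$, with $f^+=f\vee0$,

$$\rho M^mf\le\gamma^mc(m)\,\nu f^+,\qquad \|M^mf\|_\infty\le\gamma^m\|f\|_\infty. \tag{5}$$

Define $[f]_m=\rho M^mf+\rho M^m(-f)$. By (5), this is at most $\gamma^mc(m)\nu|f|$ and at most $2\gamma^m\|f\|_\infty$.

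Let $\Delta_k=U_k-V^*$. For either sign, $\pm\Delta_{k+1}\le\pm(U_{k+1}-TU_k)+M(\pm\Delta_k)$. Applying $\rho M^m$ and adding the two inequalities gives

$$[\Delta_{k+1}]_m\le\gamma^mc(m)\,\omega+[\Delta_k]_{m+1},\qquad\text{so}\qquad[\Delta_K]_m\le\omega\sum_{j\ge m}\gamma^jc(j)+2\gamma^{m+K}\|\Delta_0\|_\infty. \tag{6}$$

The loss $G=V^*-V^\pi$ satisfies

$$\begin{aligned}G&=s+(TV^*-TU_K)+(T^\pi U_K-T^\pi V^*)+(T^\pi V^*-T^\pi V^\pi)\\&\le s+M(-\Delta_K)+M\Delta_K+MG.\end{aligned}$$

Iterate this inequality. Since $M^nG\to0$ uniformly,

$$\rho G\le\rho s+\sum_{m\ge1}\big(\rho M^ms+[\Delta_K]_m\big).$$

Now insert (5) and (6), and use $\sum_{j\ge1}\gamma^jc(j)\le\sum_{j\ge1}j\gamma^jc(j)=\gamma C_{\rho,\nu}/(1-\gamma)^2$. □

### C.2 From the average action to the worst action

**Lemma C.2.** *Assume A6 and let $\varepsilon>0$. If $g$ is $L$-Lipschitz in the action and $\|g\|_\nu\le\varepsilon$, then*

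$$\nu E|g|\le(L+c_{\mathcal A}^{-1/2})\,\varepsilon^{2/(d+2)}+\varepsilon.$$

*Proof.* Fix $x$, $a$ and $t>0$. On the ball of radius $t$ about $a$ we have $|g(x,\cdot)|\ge|g(x,a)|-Lt$. This ball has measure at least $p(t)$, so

$$|g(x,a)|\le Lt+\Big(\frac1{p(t)}\int g(x,\cdot)^2\,d\lambda_{\mathcal A}\Big)^{1/2}.$$

Take the supremum over $a$ and integrate over $x$. By Jensen's inequality, $\nu E|g|\le Lt+\varepsilon/\sqrt{p(t)}$. Choose $t=\varepsilon^{2/(d+2)}$. □

## D Controlling the errors of all updates

### D.1 A deviation inequality

**Lemma D.1.** *Assume A2. Let $\mathcal G$ and $\tilde{\mathcal G}$ be classes of functions of a transition, with values in a common interval of length one. Suppose that every member of $\mathcal G$ is uniformly within $4/N$ of a member of $\tilde{\mathcal G}$, and that $\tilde{\mathcal G}$ has at most $S$ distinct restrictions to any $2N$ points. Put $H=\log(8NS/\delta)$. Then, with probability at least $1-\delta/2$,*

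$$\sup_{g\in\mathcal G}\Big|\frac1N\sum_{t=1}^Ng(Z_t)-\mathbb Eg(Z_1)\Big|\le4\sqrt{\frac{\tau H}N}.$$

*Proof.* We may assume $N>16\tau H$, since otherwise the bound is at least one. As $H\ge\log(8N)$, this forces $N>32$ and $H>5$.

First let $Y_1,Y_1',\dots,Y_n,Y_n'$ be independent copies of $Z_1$, with $n\le N$, and let $\sigma_i$ be independent uniform signs. For $\varepsilon>0$, Jensen's inequality and the symmetry of each pair $(Y_i,Y_i')$ give

$$\mathbb E\sup_{g\in\tilde{\mathcal G}}e^{\varepsilon\sum_i(g(Y_i)-\mathbb Eg(Z_1))}\le\mathbb E\sup_{g\in\tilde{\mathcal G}}e^{\varepsilon\sum_i\sigma_i(g(Y_i)-g(Y_i'))}\le S(\cosh\varepsilon)^n\le Se^{n\varepsilon^2/2}.$$

In the second step we conditioned on the points and summed over the restrictions. The same bound holds for $-\tilde{\mathcal G}$. By Markov's inequality, the probability that some sample mean deviates by more than $\varepsilon$ is at most $2Se^{-n\varepsilon^2/2}$.

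Now let $q=\lceil\tau\rceil+1$, so that $q\le3\tau\le N$. Split $\{1,\dots,N\}$ into its residue classes modulo $q$. Each has size $n\ge N/(2q)$.

By the Markov property, $X_{t+q}$ has the same conditional law given $Z_1,\dots,Z_t$ as given $X_1,\dots,X_{t+1}$. Moreover, $Z_{t+q}$ is drawn from $X_{t+q}$ by a fixed kernel. Replacing $Z_{t+q}$ by an independent copy therefore changes the law of $(Z_1,\dots,Z_t,Z_{t+q})$ by at most $\beta_{q-1}$ in total variation. By induction, the transitions in a class of size $n$ are within $n\beta_{q-1}$ of an independent sample.

The full sample mean is a convex combination of the class means. With $\varepsilon=\sqrt{4qH/N}$, the probability that it deviates by more than $\varepsilon$ for some $g\in\tilde{\mathcal G}$ is thus at most

$$2qSe^{-H}+N\beta_{q-1}\le\delta/4+\delta/4.$$

Passing to $\mathcal G$ adds at most $8/N$. Since $\sqrt{NH}>4H>20$, the total is at most $(\sqrt{12}+0.4)\sqrt{\tau H/N}\le4\sqrt{\tau H/N}$. □

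### D.2 The regression and search errors

Sauer's lemma [14] implies that a set family of VC-dimension $u$ cuts at most $(n+1)^u$ subsets out of $n$ points. Suppose the range of a class of pseudo-dimension $u$ is divided into $J$ intervals, each closed on the left. The interval containing $f(z)$ is determined by $J-1$ subgraph tests. So on $2N$ points the class produces at most

$$(2N(J-1)+1)^u\le(2NJ)^u \tag{7}$$

patterns of intervals.

**Lemma D.2.** *Assume A1, A2, A8 and A9. With probability at least $1-\delta$, for all $Q_0\in\mathcal F$ and all $k\ge0$,*

$$\|g_k\|_\nu\le\varepsilon_1\qquad\text{and}\qquad\nu(V_k-W_k)\le\varepsilon_2.$$

*Proof.* Let $f,Q$ range over $\mathcal F$, let $\pi$ range over $\Pi$, and write $W=E^\pi Q$.

*Rounding.* Divide $[-Q_{\max},Q_{\max}]$ into $N$ equal intervals, and obtain $\tilde f$ and $\tilde Q$ by rounding values to the midpoints. Divide each side of $[-A_\infty,A_\infty]^d$ into $DN$ equal intervals, and fix a point of $\mathcal A$ in every resulting cube that meets $\mathcal A$. Let $\tilde\pi(x)$ be the chosen point in the cube containing $\pi(x)$, and put $\tilde W=E^{\tilde\pi}\tilde Q$. By A8 and $D\ge2\theta$,

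$$|f-\tilde f|\le\frac{Q_{\max}}N,\qquad|W-\tilde W|\le\frac{Q_{\max}}N+\frac{2dA_\infty L_{\mathcal A}}{DN}\le\frac{2Q_{\max}}N.$$

The expression squared in (2) stays in $[-\tilde R,\tilde R]$ and moves by at most $2\tilde R/N$. Hence $\ell_{f,W}$ and $\ell_{\tilde f,\tilde W}$ lie in $[0,\ell_{\max}]$ and differ by at most $4\ell_{\max}/N$.

*Counting.* Fix $2N$ points. By (7), applied to each coordinate, $\tilde\pi$ has at most $(2DN^2)^{V_{\Pi^+}}$ restrictions. Each of them fixes the points at which $\tilde Q$ is evaluated, and leaves at most $(2N^2)^{V_{\mathcal F^+}}$ possibilities for its values. The latter bound also holds for $\tilde f$. So $\tilde W$ has at most $(2N^2)^{v'}D^{V_{\Pi^+}}$ restrictions, and $\ell_{\tilde f,\tilde W}$ has at most $(2N^2)^vD^{V_{\Pi^+}}$.

Apply Lemma D.1 to the functions $W(x)/(2Q_{\max})$ and to the functions $\ell_{f,W}/\ell_{\max}$. With probability at least $1-\delta$, the sample means of all $W$ and all $\ell_{f,W}$ are within $2Q_{\max}\eta_{v'}$ and $\ell_{\max}\eta_v$, respectively, of their expectations.

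*Optimizing.* On this event, an empirical optimizer is optimal in expectation up to twice the deviation. For (1) this gives

$$\nu W_k\ge\sup_{\pi\in\Pi}\nu E^\pi Q_k-4Q_{\max}\eta_{v'},$$

which implies the second claim.

In (2), the weight turns the law of $(X_1,A_1)$ into $\nu\times\lambda_{\mathcal A}$, and $R_1+\gamma W(X_2)$ has conditional mean $r+\gamma PW$. Thus, for each fixed $f$ and $W$,

$$\mathbb E\,\ell_{f,W}(Z_1)=\|f-r-\gamma PW\|_\nu^2+(\text{a variance term not involving }f).$$

The event is uniform in $W$, so we may take $W=W_k$. This gives $\|g_k\|_\nu^2\le E_1^2+2\ell_{\max}\eta_v$. □

### D.3 Proof of the main result

*Proof of Theorem B.2.* Work on the event of Lemma D.2. If $|U|\le Q_{\max}$, then

$$(PU)(x,a)=-Q_{\max}+\int_{-Q_{\max}}^{Q_{\max}}P(\{U>t\}\,|\,x,a)\,dt$$

is $2Q_{\max}L_P$-Lipschitz in $a$. Hence $g_k$ is $L$-Lipschitz in the action, and Lemma C.2 gives $\nu E|g_k|\le w-\varepsilon_2$. By (3) and the inequality preceding it,

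$$\nu|W_{k+1}-TW_k|\le w,\qquad\nu|V_{k+1}-TW_k|\le w.$$

For (i), apply Lemma C.1 to $W_0,\dots,W_{K-1},V_K$ and $\bar\pi_K$, for which $s=0$.

For (ii), apply it to $W_0,\dots,W_{K-1}$ and $\pi$. Both policies satisfy $E^\pi Q_K\ge W_K$, so

$$s=TW_{K-1}-T^\pi W_{K-1}\le V_K-W_K+2E|g_{K-1}|,$$

and $\nu s\le2w$. □

*Proof of Theorem 4.1.* Let $\zeta$ be $(v+1)^{1/4}$ times the sum in the large parentheses in (4). All losses are at most $2R_{\max}/(1-\gamma)$, so we may assume $\zeta\le1$ and $K\ge2$. If $Q_0\notin\mathcal F$, regard $Q_1\in\mathcal F$ as the initial function. This is allowed because Theorem B.2 is uniform in the initial function, and it costs a factor $1/\gamma$.

Below, implied constants do not depend on the pseudo-dimensions. With $l=\log(NK/\delta)\ge\log2$, we have $\tau=O(l^{1/\kappa})$ and $H_v=O((v+1)l)$. Hence $\eta_{v'}\le\eta_v=O(\zeta^2)$ and $\varepsilon_1+\varepsilon_2=O(\zeta)$. It follows that

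$$w=O(\zeta^{2/(d+2)})=O(\zeta^{1/(d+1)}).$$

Theorem B.2 now gives the claims under A4, using $\rho s\le2c(0)w$ in (ii). Under A3, let $\rho$ range over the point masses to obtain (i). For (ii), take $\rho=P(\cdot|x,a)\le C_\nu\nu$ and use $(Q^*-Q^\pi)(x,a)=\gamma\rho(V^*-V^\pi)$. □

## E Recovering the original constants

We check that the same lemmas give [1, Theorem B.1] for $\bar\pi_K$. Assume A5 as well. That theorem tacitly takes $Q_0\in\mathcal F$, which [1, Lemma E.7] requires, and $\|Q_0\|_\infty\le R_{\max}/(1-\gamma)$, which gives its last term. We do the same. Its bound under A4 is

$$\frac{2\gamma}{(1-\gamma)^2}\Big\{C_{\rho,\nu}w_0+\frac{2R_{\max}}{1-\gamma}\gamma^K\Big\},\qquad w_0=\Big(\frac{(d+1)L_0^d\,\varepsilon}{c_{\mathcal A}}\Big)^{\frac1{d+1}}\vee(d+1)\varepsilon. \tag{8}$$

The bound under A3 follows by taking point masses for $\rho$. Here $L_0=L_{\mathcal A}+L_r+\gamma Q_{\max}L_P$ and $\varepsilon=\bar\varepsilon_1+\gamma\Gamma_\nu\bar\varepsilon_2$, where

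$$\bar\varepsilon_1^{\,2}=E_1^2+\sqrt{\frac{\Lambda(1\vee\Lambda/b)^{1/\kappa}}{C_2N}},\qquad\bar\varepsilon_2=e^*+2\sqrt{\frac{\Lambda'(1\vee\Lambda'/b)^{1/\kappa}}{C_2'N}},$$

$$\Lambda=\frac v2\log N+\log\frac{2eK}\delta+\log^+(C_1C_2^{v/2}\vee\bar\beta),\qquad C_2=\frac1{2048\,\ell_{\max}^2},\qquad C_2'=\frac1{512\,Q_{\max}^2}.$$

The number $\Lambda'$ is defined like $\Lambda$, with $v',C_1',C_2'$. Of $C_1$ and $C_1'$ we need only the following inequalities, obtained from their definitions in [1] by dropping factors that are at least one:

$$C_1C_2^{v/2}\ge(\gamma Q_{\max}/\tilde R)^v\,\theta^{V_{\Pi^+}},\qquad C_1'(C_2')^{v'/2}\ge\theta^{V_{\Pi^+}}. \tag{9}$$

**Step 1: the errors in Lemma D.2 may be taken to be $\bar\varepsilon_1$ and $\bar\varepsilon_2$.** We first dispose of the degenerate cases.

- If $N<6$, both bounds are trivial, since $\bar\varepsilon_1\ge\tilde R$ and $\bar\varepsilon_2\ge2Q_{\max}$.
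- If $V_{\mathcal F^+}=0$, then $\mathcal F$ is a singleton and $\bar\pi_K$ does not depend on the $\hat\pi_k$. Replace them by a policy that nearly attains $e^*$. Both bounds then hold by definition.
- If $V_{\Pi^+}=0$, then $\Pi$ is a singleton and the second bound holds by definition.

So we may assume $N\ge6$, $v\ge2$ and, for the second bound, $v'\ge2$. Then $\log(4N\bar\beta/\delta)$ is at most $\Lambda$, respectively $\Lambda'$. Comparing definitions, it suffices to show $H_v\le32\Lambda$ and $H_{v'}\le8\Lambda'$. Since $D\le3(1\vee\theta)$, for $u\in\{v,v'\}$ with $u\ge2$ we have

$$H_u\le4u\log N+V_{\Pi^+}\log^+\theta+\log(4/\delta).$$

By (9), $H_{v'}\le8\Lambda'$. If $\gamma Q_{\max}\ge\tilde R/N$, then (9) also gives $H_v\le10\Lambda$. Otherwise, take $\tilde W=0$ when rounding the loss in Lemma D.2. The expression being squared still moves by at most $2\tilde R/N$, and the term $V_{\Pi^+}\log D$ disappears from $H_v$. What remains is at most $8\Lambda$.

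**Step 2: the bound (8).** Let

$$\varphi=Q_{k+1}-r-\gamma PV_k=g_k-\gamma P(V_k-W_k),\qquad h=E|\varphi|.$$

By Step 1 and A5, $\int|\varphi|\,d(\nu\times\lambda_{\mathcal A})\le\varepsilon$. Also, $\varphi$ is $L$-Lipschitz in the action, with $L\le2L_0$.

We use the pyramid estimate of [1, Lemma D.2], written in terms of level sets. By A6, the set $\{a:|\varphi(x,a)|\ge h(x)-t\}$ has measure at least $p(t/L)$. Therefore

$$\int|\varphi(x,\cdot)|\,d\lambda_{\mathcal A}\ge\psi(h(x)),\qquad\psi(y):=\int_0^yp(t/L)\,dt\ge\frac{y\,p(y/L)}{d+1}.$$

The last inequality holds because $p(ut)\ge u^dp(t)$ for $0\le u\le1$. Since $\psi$ is convex, $\psi(\nu h)\le\varepsilon$. Solving for $\nu h$ and using $L\le2L_0$ gives $\nu h\le2w_0$.

Finally, $|V_{k+1}-TV_k|\le h$. Lemma C.1, applied to $V_0,\dots,V_K$ and $\bar\pi_K$ with $\omega=2w_0$, gives (8). □
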